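\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\trp}{\intercal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the Bayesian-Markowitz theorem\\ of De Franco, Nicolle and Pham}
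\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the continuous-time Markowitz problem for $n$ assets with a known, constant, invertible volatility matrix and an unknown constant drift, whose prior law is sub-Gaussian with positive definite covariance. De Franco, Nicolle and Pham express the value and the optimal square-integrable strategy through a classical solution of a semi-linear partial differential equation (PDE). We give a short, self-contained proof of their theorem. A change of unknown turns any such solution into a positive solution of the backward heat equation. Evaluated along the observations, this function is the optimal wealth up to an affine map, and optimality follows by completing a square. The proof uses no dynamic programming, Lagrange multiplier, innovation process or martingale representation. It also shows that, for every such prior, the PDE has exactly one classical solution.
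\end{abstract}

\section{Introduction}

The mean-variance criterion of \citet{Markowitz} ranks portfolios by their expected return at a given level of variance. In continuous time and with known coefficients, \citet{ZhouLi} solved the resulting problem by embedding it in a family of linear-quadratic control problems. Expected returns are hard to estimate, however, and it is natural to give the drift a prior law that is updated as prices are observed.

For expected utility, \citet{KZ} treated this Bayesian model by the martingale method, working under a measure that makes the observation process a Brownian motion. Later, \citet{BGP} approached it by dynamic programming and reduced the Hamilton-Jacobi-Bellman (HJB) equations for exponential and power utilities to linear ones. Quadratic criteria under partial information were studied by \citet{Pham} and \citet{XZ}.

\citet*{DNP} address the Markowitz problem in any dimension, for a sub-Gaussian prior with positive definite covariance. Their main result, Theorem 4.1, gives the value and the optimal feedback in terms of any nonnegative classical solution $R$ of a semi-linear PDE, which they call the Bayesian risk premium. The proof derives the dynamics of the filter, dualizes the variance constraint, applies the embedding of Zhou and Li, and inserts a quadratic ansatz in the HJB equation. The three resulting PDEs are then reduced to one, and two auxiliary parameters are optimized. The verification step, including the admissibility of the feedback, is not written out.

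The martingale method has since been applied to the same model. \citet{XXZ} treat one asset with a two-point prior, by a Hilbert space projection and a backward stochastic differential equation. The work closest to ours is that of \citet[Sections 2 and 3.1]{BM}. For any prior with a first moment, they show that the optimal terminal wealth is an affine function of the state price density, and give an integral formula for the strategy. They use the innovation process, martingale representation, a quadratic embedding and a Lagrange multiplier, and refer to \citet{KZ} for the strategy. Their Theorem 3.1 differs from the theorem of \citet{DNP} in two respects. It does not involve $R$, and it concerns another class of strategies, in which the martingale property of the deflated wealth is part of the definition and a finite second moment of the strategy is not required.

In this paper, we prove the theorem of \citet{DNP} in full, with its own class of strategies and with no growth condition on $R$. The proof rests on one observation. If $F(t,y)$ is the likelihood of the observation $y$ and $f(t,y)$ is the posterior mean of the drift, then the semi-linear PDE says exactly that
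\[
u(t,y)=\frac{e^{R(t,f(t,y))}}{F(t,y)}
\qquad\text{satisfies}\qquad \partial_tu+\tfrac12\Delta u=0 .
\]
At maturity, $u$ is the state price density. It\^o's formula therefore replicates this density, and the replicating strategy comes out directly in feedback form. One covariance identity, the one behind the bound of \citet{HJ}, then settles both the penalized and the constrained problem. We do not need the dynamics of the filter or the completeness of the market, and there is no auxiliary parameter to optimize.

The delicate point is that $u$ must define a true martingale, although nothing is known about its growth. This is a form of the uniqueness theorem of \citet{Widder} for positive solutions of the heat equation, and it cannot be avoided (Remark \ref{rem:widder}). We prove it in a few lines with one explicit test function. The only results of stochastic calculus on which the proof relies are It\^o's formula, the Cameron-Martin formula, and the Doob and Burkholder-Davis-Gundy inequalities.

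Several ingredients are borrowed. The change of measure and the function $F$ are those of \citet{KZ}, and the substitution above is of Hopf-Cole type. Our test function uses the cancellation behind the transformation of \citet{Appell}; the same variable $y/t$ appears in the proof by \citet{CD} of a related representation theorem, where the martingale property is a hypothesis. Our contribution is the direct passage from an arbitrary solution $R$ to an admissible optimal strategy. As a by-product, $R$ exists and is unique for all the priors considered, whereas Theorem 4.3 of \citet{DNP} obtains existence under further boundedness conditions.

Section \ref{sec:model} describes the model, and Section \ref{sec:bayes} proves the facts about the posterior that we need. Section \ref{sec:solution} contains the main theorem and its proof, followed by the existence result and an example. Section \ref{sec:conclusion} concludes. Two short lemmas are proved in the appendices.

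\section{Markowitz problem with a prior on the drift}\label{sec:model}

On a probability space $(\Omega,\cF,\PP)$, let $W$ be a standard $n$-dimensional Brownian motion, and let $B$ be an independent random vector in $\R^n$ with law $\mu$ and mean $b_0$. Fix a horizon $T>0$. The prices follow
\[
dS_t=\operatorname{diag}(S_t)(B\,dt+\sigma\,dW_t),\qquad S_0\in(0,\infty)^n .
\]
Throughout, we work under the standing hypotheses of \citet[Sections 2 and 3]{DNP}.

\begin{assumption}\label{ass:sigma}
The constant $n\times n$ matrix $\sigma$ is invertible. We set $\Sigma=\sigma\sigma^\trp$.
\end{assumption}

\begin{assumption}\label{ass:prior}
$\Cov(B)$ is positive definite, and $\E[e^{\eta|B|^2}]<\infty$ for some $\eta>0$.
\end{assumption}

The observation process $Y_t=\sigma^{-1}Bt+W_t$ satisfies
\[
Y_t=h(t,S_t),\qquad h(t,s):=\sigma^{-1}\Big(\ln\frac{s^i}{S^i_0}+\frac t2\Sigma_{ii}\Big)_{1\le i\le n},
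\]
so $Y$ and $S$ generate the same augmented filtration $(\cF^S_t)$. The set $\cA$ of admissible strategies consists of the $\R^n$-valued, $(\cF^S_t)$-progressively measurable processes $\alpha$ with $\E\int_0^T|\alpha_t|^2dt<\infty$. Starting from $x_0\in\R$, such a strategy produces the wealth
\[
X^\alpha_t=x_0+\int_0^t\alpha_s^\trp(B\,ds+\sigma\,dW_s)=x_0+\int_0^t\alpha_s^\trp\sigma\,dY_s .
\]
By the Cauchy-Schwarz inequality $X^\alpha_T$ is integrable, though its variance may be infinite. For $\vartheta>0$ and $\lambda>0$, the Markowitz problem and the mean-variance problem are
\begin{align*}
U_0(\vartheta)&:=\sup_{\alpha\in\cA}\big\{\E[X^\alpha_T]:\ \Var(X^\alpha_T)\le\vartheta\big\},\\
V_0(\lambda)&:=\inf_{\alpha\in\cA}\big\{\lambda\Var(X^\alpha_T)-\E[X^\alpha_T]\big\}.
\end{align*}

We shall use the Doob and Burkholder-Davis-Gundy inequalities \citep[Theorems II.1.7 and IV.4.1]{RY} in the following form. For a continuous local martingale $N$ on $[0,T]$ with constant initial value:
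\begin{itemize}
\item[(a)] if $\langle N\rangle_T^{1/2}$ is integrable, then $N$ is a martingale;
\item[(b)] if $N$ is a martingale and $1\le q<\infty$, then $\|\langle N\rangle_T\|_{L^q}\le C_q\|N_T-N_0\|_{L^{2q}}^2$.
\end{itemize}

\section{Bayesian learning by a change of measure}\label{sec:bayes}

The symbols $\nabla$ and $\Delta$ without subscript refer to the variable $y\in\R^n$, and we write $\cH:=\partial_t+\frac12\Delta$. Define
\[
\ell(t,y,b):=e^{(\sigma^{-1}b)^\trp y-\frac t2|\sigma^{-1}b|^2},\qquad
F(t,y):=\int\ell(t,y,b)\,\mu(db),\qquad f:=\sigma\nabla\ln F .
\]
By Assumption \ref{ass:prior}, we may differentiate under the integral sign on $(-\delta,\infty)\times\R^n$ for some $\delta>0$. On this set $F$ is smooth and positive, $\cH F=0$, and $Ff=\int b\,\ell\,\mu(db)$. In particular, $F(0,0)=1$ and $f(0,0)=b_0$.

Let $d\Q:=\ell(T,Y_T,B)^{-1}d\PP$. The Cameron-Martin formula, applied conditionally on $B$, shows that $\Q$ is a probability measure equivalent to $\PP$, under which $B$ has law $\mu$ and $Y$ is a Brownian motion on $[0,T]$ independent of $B$. The state price density is
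\[
Z:=1/F(T,Y_T).
\]

\begin{lemma}\label{lem:bayes}
The posterior mean $\hat B_t:=\E[B\,|\,\cF^S_t]$ equals $f(t,Y_t)$, and
\begin{equation}\label{eq:price}
\E[Z\xi]=\EQ[\xi]
\end{equation}
for every $\cF^S_T$-measurable $\xi$ that is nonnegative or $\Q$-integrable. Moreover, $Z\in L^q(\Q)$ for all $q<\infty$, and $Z^{-1}\in L^p(\Q)$ for some $p>1$.
\end{lemma}

\begin{proof}
Let $A\in\cF^S_t$. Writing $d\PP=\ell(T,Y_T,B)\,d\Q$ and integrating out $Y_T-Y_t$ and $B$, we get
\[
\PP(A)=\EQ[1_AF(t,Y_t)],\qquad \E[1_AB]=\EQ[1_A(Ff)(t,Y_t)].
\]
The first identity at $t=T$ gives \eqref{eq:price}, and the two together give $\hat B_t=f(t,Y_t)$. Next, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
1/F(T,y)\le\exp\big(-(\sigma^{-1}b_0)^\trp y+\tfrac T2\E|\sigma^{-1}B|^2\big),
\end{equation}
so $Z$ has all moments under $\Q$. It also yields
\[
\EQ[Z^{-p}]\le\int\EQ[\ell(T,Y_T,b)^p]\,\mu(db)=\int e^{\frac T2p(p-1)|\sigma^{-1}b|^2}\mu(db),
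\]
which is finite for $p>1$ close to $1$.
\end{proof}

The next lemma allows the posterior mean to serve as a space variable.

\begin{lemma}\label{lem:diffeo}
Each function $\ln F(t,\cdot)$ is strictly convex, and $\Phi(t,y):=(t,f(t,y))$ is a smooth diffeomorphism from $(-\delta,\infty)\times\R^n$ onto an open set.
\end{lemma}

\begin{proof}
The Hessian of $\ln F(t,\cdot)$ is the covariance matrix of $\sigma^{-1}b$ under the law $\ell\,\mu(db)/F$. This law is equivalent to $\mu$, so it is not carried by an affine hyperplane, and the Hessian is positive definite. Hence $\Phi$ is injective with invertible differential.
\end{proof}

We set $\cR:=\Phi([0,T]\times\R^n)$. For $(t,b)=\Phi(t,y)$, we denote by $\psi(t,b)$ the Jacobian matrix $(\partial_{y_j}f_i(t,y))_{i,j}$. These are the domain $\cR$ and the coefficient $\psi$ of \citet{DNP}.

\section{Solving the Bayesian-Markowitz problem}\label{sec:solution}

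\subsection{Main result}

The PDE for the Bayesian risk premium is
\begin{equation}\label{eq:pde}
\cG(R)=0\quad\text{on }\cR\cap\{t<T\},\qquad R(T,\cdot)=0,
\end{equation}
where
\[
\cG(R):=\partial_tR+\tfrac12\tr(\psi\psi^\trp D_b^2R)-2(\psi\sigma^{-1}b)^\trp\nabla_bR+\tfrac12|\psi^\trp\nabla_bR|^2+|\sigma^{-1}b|^2 .
\]
We call a real function on $\cR$, or on $[0,T]\times\R^n$, \emph{regular} if it is continuous, and of class $C^{1,2}$ for $t<T$. A \emph{classical solution} is a regular function satisfying \eqref{eq:pde}. No sign or growth condition is imposed.

We need two lemmas. The first is an application of the chain rule, carried out in Appendix \ref{app:heat}.

\begin{lemma}\label{lem:heat}
Let $R$ be regular on $\cR$, and let $u:=e^{R\circ\Phi}/F$. For $t<T$,
\[
\nabla u=u\,\big(\psi^\trp\nabla_bR-\sigma^{-1}b\big),\qquad \cH u=u\,\cG(R),
\]
where functions of $(t,b)$ are evaluated at $b=f(t,y)$.
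\end{lemma}

The second is Widder's theorem in probabilistic form. It is proved in Appendix \ref{app:widder}.

\begin{lemma}\label{lem:widder}
Let $u\ge0$ be regular on $[0,T]\times\R^n$, with $\cH u=0$ for $t<T$. Then $u(t,Y_t)$ is a $\Q$-martingale on $[0,T]$.
\end{lemma}

The following statement is Theorem 4.1 of \citet{DNP}, without their hypothesis that $R\ge0$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{ass:sigma} and \ref{ass:prior}, let $R$ be a classical solution of \eqref{eq:pde}, and set $\kappa:=e^{R(0,b_0)}$. Then $\kappa>1$ and, for every $\lambda>0$,
\[
V_0(\lambda)=-\frac{\kappa-1}{4\lambda}-x_0 .
\]
The infimum is attained by a strategy $\alpha^{*,\lambda}\in\cA$ of the feedback form
\begin{equation}\label{eq:feedback}
\alpha^{*,\lambda}_t=\Big(x_0-X^{\alpha^{*,\lambda}}_t+\frac{\kappa}{2\lambda}\Big)
\Big(\Sigma^{-1}\hat B_t-\big(\psi(t,\hat B_t)\sigma^{-1}\big)^\trp\nabla_bR(t,\hat B_t)\Big),\quad t<T,
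\end{equation}
where $\hat B_t=f(t,h(t,S_t))$, and
\begin{equation}\label{eq:mean}
\E\big[X^{\alpha^{*,\lambda}}_T\big]=x_0+\frac{\kappa-1}{2\lambda}.
\end{equation}
For every $\vartheta>0$,
\[
U_0(\vartheta)=x_0+\sqrt{\vartheta(\kappa-1)},
\]
and the supremum is attained by $\alpha^{*,\lambda(\vartheta)}$, where $\lambda(\vartheta):=\sqrt{(\kappa-1)/(4\vartheta)}$.
\end{theorem}

\begin{proof}
\textbf{1. The state price density.} Let $u:=e^{R\circ\Phi}/F$ and $M_t:=u(t,Y_t)$, so that $M_0=\kappa$ and $M_T=Z$. By Lemmas \ref{lem:heat} and \ref{lem:widder}, $M$ is a $\Q$-martingale. Hence \eqref{eq:price} gives $\E[Z]=1$ and $\E[Z^2]=\EQ[Z]=\kappa$, that is,
\[
\Var(Z)=\kappa-1 .
\]
This variance is positive, because $Y_T$ has a positive density and the continuous function $F(T,\cdot)$ is not constant, by Lemma \ref{lem:diffeo}.

\smallskip
\noindent\textbf{2. The strategy.} By It\^o's formula, $dM_t=\nabla u(t,Y_t)^\trp dY_t$ on $[0,T)$. Define
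\[
\alpha^{*,\lambda}_t:=-\frac1{2\lambda}(\sigma^\trp)^{-1}\nabla u(t,Y_t)\quad\text{for }t<T,\qquad\alpha^{*,\lambda}_T:=0 .
\]
Take $p$ as in Lemma \ref{lem:bayes}, with conjugate exponent $q$. H\"older's inequality and (b) give
\[
\E\int_0^T|\nabla u(t,Y_t)|^2dt=\EQ\big[Z^{-1}\langle M\rangle_T\big]
\le C_q\|Z^{-1}\|_{L^p(\Q)}\|Z-\kappa\|^2_{L^{2q}(\Q)}<\infty .
\]
Thus $\alpha^{*,\lambda}\in\cA$, and its wealth is
\begin{equation}\label{eq:wealth}
X^{\alpha^{*,\lambda}}_t=x_0+\frac{\kappa-M_t}{2\lambda},\qquad 0\le t\le T .
\end{equation}
The first factor in \eqref{eq:feedback} is therefore $u(t,Y_t)/(2\lambda)$, so \eqref{eq:feedback} follows from the formula for $\nabla u$ in Lemma \ref{lem:heat}. Taking expectations in \eqref{eq:wealth} at $t=T$ gives \eqref{eq:mean}.

\smallskip
\noindent\textbf{3. Optimality.} Let $\alpha\in\cA$ and $X:=X^\alpha$. In both problems we may assume that $\Var(X_T)<\infty$. The process $X$ is a continuous $\Q$-local martingale, and
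\[
\EQ\big[\langle X\rangle_T^{1/2}\big]=\E\big[Z\langle X\rangle_T^{1/2}\big]
\le\Big(\kappa\,\E\int_0^T|\sigma^\trp\alpha_t|^2dt\Big)^{1/2}<\infty .
\]
By (a) it is a $\Q$-martingale. Hence $\E[ZX_T]=x_0$, which reads
\begin{equation}\label{eq:cov}
\E[X_T]-x_0=-\Cov(X_T,Z).
\end{equation}
Completing the square, we obtain
\[
\lambda\Var(X_T)-\E[X_T]=\lambda\Var\Big(X_T+\frac Z{2\lambda}\Big)-\frac{\kappa-1}{4\lambda}-x_0 .
\]
By \eqref{eq:wealth}, the variance on the right vanishes for $\alpha=\alpha^{*,\lambda}$. This solves the mean-variance problem.

Finally, if $\Var(X_T)\le\vartheta$, then \eqref{eq:cov} and the Cauchy-Schwarz inequality give $\E[X_T]\le x_0+\sqrt{\vartheta(\kappa-1)}$. For $\lambda=\lambda(\vartheta)$, the terminal wealth in \eqref{eq:wealth} has variance $(\kappa-1)/(4\lambda^2)=\vartheta$, and its mean \eqref{eq:mean} equals this bound.
\end{proof}

\begin{remark}[Closed-loop equation]
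The feedback rule determines the strategy. Indeed, under \eqref{eq:feedback} the process $D=x_0-X+\kappa/(2\lambda)$ solves $dD_t=D_t\,(\nabla\ln u)(t,Y_t)^\trp dY_t$ on $[0,T)$. The positive process $M$ solves the same equation, so $D/M$ is constant by It\^o's formula, and $X$ is given by \eqref{eq:wealth}.
\end{remark}

\subsection{On existence and uniqueness of the Bayesian risk premium}

Theorem \ref{th:main} does not depend on the rest of this section. We now read Lemma \ref{lem:heat} in the other direction, to show that a classical solution always exists.

\begin{theorem}\label{th:existence}
Under Assumptions \ref{ass:sigma} and \ref{ass:prior}, problem \eqref{eq:pde} has exactly one classical solution. It is nonnegative and is given by
\begin{equation}\label{eq:R}
R(t,f(t,y))=\ln\E\bigg[\frac{F(t,y)}{F(T,y+W_{T-t})}\bigg].
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:jensen}, the continuous function $1/F(T,\cdot)$ grows at most exponentially. Its Gaussian convolution $u(t,y):=\E[1/F(T,y+W_{T-t})]$ is therefore positive and regular, and $\cH u=0$. By Lemmas \ref{lem:diffeo} and \ref{lem:heat}, $R:=\ln(Fu)\circ\Phi^{-1}$ is a classical solution. Since $\E[F(T,y+W_{T-t})]=F(t,y)$, Jensen's inequality gives $R\ge0$.

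Conversely, let $R$ be a classical solution and $u:=e^{R\circ\Phi}/F$. For $t<T$, Lemma \ref{lem:widder} applied to $u(t+\cdot\,,y+\cdot)$ with horizon $T-t$ gives $u(t,y)=\E[u(T,y+W_{T-t})]$, which is \eqref{eq:R}.
\end{proof}

No bound on $\psi$, $\psi^{-1}$ or $\nabla_b\psi$ is required, so finitely supported priors with positive definite covariance are covered. We do not discuss the growth estimates on $R$ that Theorem 4.3 of \citet{DNP} states under such bounds.

\begin{remark}[Why Widder's theorem appears]\label{rem:widder}
Let $u$ be the function constructed above, and let $v\ge0$ be regular with $\cH v=0$ and $v(T,\cdot)=0$. Then $\ln(F(u+v))\circ\Phi^{-1}$ is also a nonnegative classical solution of \eqref{eq:pde}. If the formula for $V_0(\lambda)$ holds for every such solution, then $v(0,0)=0$. After translating and changing the horizon, we get $v\equiv0$, which is Widder's uniqueness theorem. Every complete proof of Theorem \ref{th:main}, even for $R\ge0$ only, therefore proves that theorem as well.
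\end{remark}

\subsection{Example: a Gaussian prior}

Let $\varphi_t$ denote the density of $\mathcal N(0,tI)$, and set $\tau:=T-t>0$. The predictive density of $Y_T-Y_t$ given $Y_t=y$ is $\rho(z)=\varphi_\tau(z)F(T,y+z)/F(t,y)$, so \eqref{eq:R} reads $e^R=\int\varphi_\tau^2/\rho$.

If $\mu=\mathcal N(b_0,\Sigma_0)$ with $\Sigma_0$ positive definite, the posterior law of $\sigma^{-1}B$ given $\hat B_t=b$ is $\mathcal N(\sigma^{-1}b,P_t)$, where $P_t:=(\sigma^\trp\Sigma_0^{-1}\sigma+tI)^{-1}$. Then $\rho$ is the density of $\mathcal N(\tau\sigma^{-1}b,\tau I+\tau^2P_t)$, and a Gaussian integration in an eigenbasis of $P_t$ gives
\[
R(t,b)=\tau\,(\sigma^{-1}b)^\trp(I+2\tau P_t)^{-1}\sigma^{-1}b+\ln\frac{\det(I+\tau P_t)}{\sqrt{\det(I+2\tau P_t)}} .
\]
For $n=1$, this is the expression that \citet[Section 4.3.2]{DNP} obtain from a Riccati equation.

\section{Conclusion}\label{sec:conclusion}

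For a sub-Gaussian prior with positive definite covariance, the PDE for the Bayesian risk premium is the heat equation written in other variables. Its solution gives the price of the claim $Z$, and the optimal mean-variance strategy consists in selling $1/(2\lambda)$ units of this claim. This description yields the theorem of \citet{DNP}, including the admissibility of the feedback, as well as the existence and uniqueness of the risk premium.

\appendix

\section{Proof of Lemma \ref{lem:heat}}\label{app:heat}

For any $g$ of class $C^{1,2}$,
\begin{equation}\label{eq:exp}
\cH e^g=e^g\big(\cH g+\tfrac12|\nabla g|^2\big).
\end{equation}
Set $m:=\nabla\ln F=\sigma^{-1}f$. Since $\cH F=0$, \eqref{eq:exp} gives $\cH\ln F=-\frac12|m|^2$. Applying $\sigma\nabla$ to this identity gives $\cH f=-\psi m$. For $g:=R\circ\Phi-\ln F$, the chain rule now yields
\begin{align*}
\nabla g&=\psi^\trp\nabla_bR-m,\\
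\cH g&=\partial_tR+\tfrac12\tr(\psi\psi^\trp D_b^2R)-(\psi m)^\trp\nabla_bR+\tfrac12|m|^2 .
\end{align*}
As $m=\sigma^{-1}b$, we have $\cH g+\frac12|\nabla g|^2=\cG(R)$. Both formulas follow, since $u=e^g$. \qed

\section{Proof of Lemma \ref{lem:widder}}\label{app:widder}

By It\^o's formula, $M_t:=u(t,Y_t)$ is a $\Q$-local martingale on $[0,T)$. It is nonnegative and continuous on $[0,T]$, so by Fatou's lemma it is a supermartingale on $[0,T]$. In particular $\EQ[M_t]\le M_0$, and it suffices to prove that $\EQ[M_T]=M_0$.

Fix $\chi\in C_c^\infty(\R^n)$ with $\chi(0)=1$, and let $\varphi_t$ be the density of $\mathcal N(0,tI)$. For $0<\eps\le t\le T$, set
\[
\phi(t,y):=\varphi_t(y)\,\chi(\eps y/t),\qquad
I_\eps(t):=\int_{\R^n}u\,\phi\,dy=\EQ\big[M_t\,\chi(\eps Y_t/t)\big].
\]
We have $\partial_t\varphi_t=\frac12\Delta\varphi_t$ and $\nabla\varphi_t=-(y/t)\varphi_t$. The two terms containing $\nabla\chi$ therefore cancel in $\partial_t\phi-\frac12\Delta\phi$, leaving
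\[
\partial_t\phi-\tfrac12\Delta\phi=-\frac{\eps^2}{2t^2}\,\varphi_t(y)\,(\Delta\chi)(\eps y/t).
\]
For fixed $\eps$, the functions $\phi(t,\cdot)$ are supported in one ball. Hence $I_\eps$ is continuous on $[\eps,T]$, and on $(\eps,T)$ we may differentiate it, use $\partial_tu=-\frac12\Delta u$, and integrate by parts:
\[
|I_\eps'(t)|=\Big|\int_{\R^n}u\,\big(\partial_t\phi-\tfrac12\Delta\phi\big)\,dy\Big|
\le\frac{\eps^2}{2t^2}\|\Delta\chi\|_\infty\,\EQ[M_t]
\le\frac{\eps^2}{2t^2}\|\Delta\chi\|_\infty M_0 .
\]
Integrating from $\eps$ to $T$ gives
\[
\Big|\EQ\big[M_T\,\chi(\eps Y_T/T)\big]-\EQ\big[u(\eps,Y_\eps)\,\chi(Y_\eps)\big]\Big|\le\frac\eps2\|\Delta\chi\|_\infty M_0 .
\]
Let $\eps\to0$. The first expectation tends to $\EQ[M_T]$ by dominated convergence. The second tends to $u(0,0)=M_0$, because $u(t,y)\chi(y)$ is bounded and continuous. Thus $\EQ[M_T]=M_0$. \qed

\begin{thebibliography}{99}

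\bibitem[Appell(1892)]{Appell}
Appell, P. (1892). Sur l'\'equation $\partial^2z/\partial x^2-\partial z/\partial y=0$ et la th\'eorie de la chaleur. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} (4) 8, 187--216.

\bibitem[B\"auerle and MacKay(2026)]{BM}
B\"auerle, N. and A. MacKay (2026). Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318.

\bibitem[Bismuth et~al.(2019)Bismuth, Gu\'eant and Pu]{BGP}
Bismuth, A., O. Gu\'eant and J. Pu (2019). Portfolio choice, portfolio liquidation, and portfolio transition under drift uncertainty. \emph{Mathematics and Financial Economics} 13, 661--719. arXiv:1611.07843.

\bibitem[Casserini and Delbaen(2011)]{CD}
Casserini, M. and F. Delbaen (2011). Predictable projections of conformal stochastic integrals: an application to Hermite series and to Widder's representation. arXiv:1107.5197.

\bibitem[De~Franco et~al.(2019)De~Franco, Nicolle and Pham]{DNP}
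De Franco, C., J. Nicolle and H. Pham (2019). Bayesian learning for the Markowitz portfolio selection problem. \emph{International Journal of Theoretical and Applied Finance} 22(7), 1950037. Statement numbers refer to arXiv:1811.06893 (November 2018).

\bibitem[Hansen and Jagannathan(1991)]{HJ}
Hansen, L. P. and R. Jagannathan (1991). Implications of security market data for models of dynamic economies. \emph{Journal of Political Economy} 99(2), 225--262.

\bibitem[Karatzas and Zhao(2001)]{KZ}
Karatzas, I. and X. Zhao (2001). Bayesian adaptive portfolio optimization. In \emph{Option Pricing, Interest Rates and Risk Management}, 632--669. Cambridge University Press.

\bibitem[Markowitz(1952)]{Markowitz}
Markowitz, H. (1952). Portfolio selection. \emph{The Journal of Finance} 7(1), 77--91.

\bibitem[Pham(2001)]{Pham}
Pham, H. (2001). Mean-variance hedging for partially observed drift processes. \emph{International Journal of Theoretical and Applied Finance} 4(2), 263--284.

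\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D. and M. Yor (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer.

\bibitem[Widder(1944)]{Widder}
Widder, D. V. (1944). Positive temperatures on an infinite rod. \emph{Transactions of the American Mathematical Society} 55, 85--95.

\bibitem[Xiong et~al.(2019)Xiong, Xu and Zheng]{XXZ}
Xiong, J., Z. Q. Xu and J. Zheng (2019). Mean-variance portfolio selection under partial information with drift uncertainty. arXiv:1901.03030.

\bibitem[Xiong and Zhou(2007)]{XZ}
Xiong, J. and X. Y. Zhou (2007). Mean-variance portfolio selection under partial information. \emph{SIAM Journal on Control and Optimization} 46(1), 156--175.

\bibitem[Zhou and Li(2000)]{ZhouLi}
Zhou, X. Y. and D. Li (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. \emph{Applied Mathematics and Optimization} 42(1), 19--33.

\end{thebibliography}

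\end{document}
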